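\documentclass[letterpaper,12pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage[colorlinks,citecolor=teal,linkcolor=teal,urlcolor=teal]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem*{question*}{Question}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\numberwithin{equation}{section}

\title{Continuous Blackjack: A Short Proof of the Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the equilibrium theorem for one round of continuous
blackjack with two or more players. One explicit function bounds from above the
payoff of any strategy against equilibrium opponents, and bounds from below the
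payoff of the equilibrium strategy against any opponents. The same comparison
shows that all Nash equilibria of the round produce the same play almost surely,
and that the first player's equilibrium payoff is guaranteed. We also shorten
the proof of Zhao's bound on the best response to fixed thresholds, in a model
where a bust earns nothing.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In~\cite{Z}, M.~Zhao studied continuous blackjack, a game also known as the
sequential Showcase Showdown with unlimited spins. The equilibrium theorem
\cite[Theorem~2.3]{Z} concerns one round, which goes as follows.
\begin{itemize}
\item Two or more players take one turn each, in a known order, and see what
happened before their turn.
\item A player starts with total $0$ and may repeatedly \emph{hit}, which adds an
independent card uniform on $[0,1]$, or \emph{stay}, which ends the turn.
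\item A total above $1$ is a \emph{bust}: it ends the turn and scores $0$. Any
other final total is the player's score.
\item The players with the highest score divide one point equally.
\end{itemize}
The theorem says that, under optimal play, the first of $n+1$ players hits until
her total exceeds the number $\alpha_n$ determined by
\begin{equation}\label{eq:alpha}
q(\alpha_n)^n=\int_{\alpha_n}^1 q(t)^n\,dt,\qquad q(t):=1-(1-t)e^t.
\end{equation}

Zhao argues by induction on $n$, writing the winning probability as a product
over the later players, differentiating the payoff of a threshold, and locating
the critical point by contradiction. This compares thresholds only with other
thresholds. Bay\'on, Fortuny Ayuso, Grau, Oller-Marc\'en and Ruiz
\cite[Sections~3--5]{B} allow general stopping rules. They solve a Bellman
integral equation, prove uniqueness of its solution by Banach's fixed point
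theorem, and then carry out an induction with the same product. They attribute
the optimal policy, under a different rule for the case where everyone busts, to
Seregina, Ivashko and Mazalov \cite[Section~3.2]{SIM}; for that work we rely on
their account. Mazalov and Ivashko~\cite{MI} treated the version in which scores
are hidden.

\begin{question*}
Can the equilibrium be established without computing the players' winning
probabilities or solving a Bellman equation?
\end{question*}

Section~\ref{sec:ne} does this with \textbf{one chain of three inequalities},
\eqref{eq:chain}, which covers randomized and history-dependent strategies and
takes ties into account. The chain also gives two facts that we have not seen
stated before: \textbf{uniqueness of play among all Nash equilibria}, and a
\textbf{guaranteed payoff} for the first player. It is the new part of the proof;
the three lemmas before it are known, and we prove each in a few lines.
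Section~\ref{sec:away}, which the main proof does not use, recovers Zhao's bounds
on best responses to fixed thresholds and their mixtures.

\section{Nash Equilibrium}\label{sec:ne}

Deal each player, face down, a separate infinite \emph{deck} $X_1,X_2,\dots$ of
independent uniform cards, with partial sums $S_0=0,S_1,S_2,\dots$. A
\emph{strategy} is any measurable rule for hitting or staying, based on the play
so far and on independent private randomization. Given the earlier play, we
identify it with the number $\tau$ of cards taken. Thus the event $\{\tau>k\}$
depends only on $X_1,\dots,X_k$ and the randomization, and it implies $S_k\le1$.
The \emph{threshold} $a\in[0,1]$ is the strategy
\[
\sigma_a:=\min\{k: S_k>a\}.
\]
We will often use that, for fixed $x>0$, almost surely no partial sum equals $x$.

The first lemma is the classical simplex computation.

\begin{lemma}\label{lem:deck}
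Every strategy has $\E\tau\le e$. For $0\le x\le y\le 1$,
\[
F(x,y):=\bp(S_{\sigma_x}\le y)=(y-x)e^x.
\]
In particular, $q(x)=1-F(x,1)$ is the probability that a deck has no partial sum
in $(x,1]$.
\end{lemma}

\begin{proof}
We have $\bp(S_k\le x)=x^k/k!$, the volume of a simplex. Hence
$\E\tau\le\sum_{k\ge0}\bp(S_k\le1)=e$. From any total at most $x$, the next card
leads into $(x,y]$ with probability $y-x$, so
$F(x,y)=(y-x)\sum_{k\ge0}x^k/k!$.
\end{proof}

The next lemma and its proof are those of \cite[Lemmas~3 and~4]{B}. We put
$q^0=1$.

\begin{lemma}\label{lem:roots}
For $n\ge0$, the function $h_n(x):=\int_x^1q(t)^n\,dt-q(x)^n$ is strictly
decreasing on $[0,1]$ and has a unique zero $\alpha_n$. Moreover,
$0=\alpha_0<\alpha_1<\alpha_2<\dots<1$.
\end{lemma}

\begin{proof}
The function $q$ increases strictly from $0$ to $1$, since $q'(t)=te^t$. So $h_n$
is continuous and strictly decreasing, with $h_n(0)\ge0$ and $h_n(1)=-1$. Finally
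$h_0(x)=-x$, and $h_{n+1}(\alpha_n)>q(\alpha_n)h_n(\alpha_n)=0$ because
$q(t)>q(\alpha_n)$ for $t>\alpha_n$.
\end{proof}

\subsection{One Player}

Suppose that a lone player receives $u(x)$ for the final total $x$, where $u$ is
bounded, measurable and zero on $(1,\infty)$. At a total $x\le 1$, one more card
changes her reward on average by
\[
D(x):=\int_x^1u(t)\,dt-u(x).
\]
The following is an instance of the monotone case of optimal stopping~\cite{CRS}.
We prove it by the Doob decomposition, as in \cite[Section~2.1]{CI}.

\begin{lemma}\label{lem:stop}
Let $0\le a<1$, and suppose that $D(x)$ has the sign of $a-x$ for all
$x\in[0,1]$. Then $\E u(S_\tau)\le\E u(S_{\sigma_a})$ for every strategy $\tau$.
If $a>0$, equality requires $\tau=\sigma_a$ almost surely.
\end{lemma}

\begin{proof}
On $\{\tau>k\}$, the increment $u(S_{k+1})-u(S_k)$ has conditional mean $D(S_k)$.
As $u$ is bounded and $\E\tau\le e$, we may sum over $k$ to get
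\[
\E u(S_\tau)=u(0)+\E\sum_{k<\tau}D(S_k).
\]
The terms with $k<\sigma_a$ are nonnegative and all later ones are negative, so
$\sigma_a$ maximizes the sum on every deck. If $a>0$, then almost surely no term
is zero, and the maximizer is unique.
\end{proof}

\subsection{General Case}

The \emph{followers} of a player are those who move after her. The \emph{standard
strategy} of a player with $n$ followers is the threshold $\max(m,\alpha_n)$,
where $m$ is the best earlier score ($m=0$ for the first player).

\begin{theorem}\label{thm:ne}
In one round with at least two players, the following hold.
\begin{enumerate}
\item After any earlier play, the standard strategy is a best response, among all
strategies, to standard followers. So the standard strategies form a Nash
equilibrium.
\item In every Nash equilibrium, all players almost surely act as the standard
strategy prescribes. In particular, the first of $n+1$ players uses the threshold
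$\alpha_n$ of~\eqref{eq:alpha}.
\item With this threshold, the first of $n+1$ players has expected payoff at
least $e^{\alpha_n}q(\alpha_n)^n$ against any followers, with equality against
standard ones.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a player with $n$ followers, and fix the earlier play. Put
$a=\max(m,\alpha_n)$ and $\sigma=\sigma_a$. Let $\Pi(\tau,\rho)$ be her expected
payoff when she uses $\tau$ and her followers use the strategies $\rho$, and write
$*$ for standard followers. We claim that, for all $\tau$ and $\rho$,
\begin{equation}\label{eq:claim}
\Pi(\tau,*)\le\Pi(\sigma,\rho),\quad
\text{strictly if $m<1$ and $\bp(\tau\ne\sigma)>0$.}
\end{equation}

If $a=1$, then $m=1$ and both sides are zero. If $a=0$, she is last and everyone
else has scored zero: one hit wins the whole point almost surely, no hit shares
it, and a second hit risks a bust. So let $0<a<1$, and define
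\[
c:=\int_a^1q(t)^n\,dt>0,\qquad
u(x):=\begin{cases}
c, & 0\le x\le a,\\
q(x)^n, & a<x\le1,\\
0, & x>1.
\end{cases}
\]
We obtain \eqref{eq:claim} from the chain
\begin{equation}\label{eq:chain}
\Pi(\tau,*)\ \le\ \E u(S_\tau)\ \le\ \E u(S_\sigma)\ \le\ \Pi(\sigma,\rho).
\end{equation}

\emph{First inequality.} A total below $m$ earns nothing. Neither does a bust:
either $m>0$, or she has followers, and the last of them scores positively if
nobody else has. Suppose that she stays at $x\in[m,1]$; we may assume $x\ne a$. A
standard follower who does not bust beats her, so she earns something only if all
of them bust. In that case each used a threshold at most $y:=\max(x,a)$, by
Lemma~\ref{lem:roots}, and so none of their decks has a partial sum in $(y,1]$.
This has probability $q(y)^n$, which equals $u(x)$. Indeed, that is the definition
when $x>a$, while $m\le x<a$ forces $y=a=\alpha_n$ and thus $q(y)^n=c$.

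\emph{Second inequality.} For this $u$ we have $D(x)=c\,(a-x)$ on $[0,a]$ and
$D(x)=h_n(x)<0$ on $(a,1]$. Lemma~\ref{lem:stop} gives the inequality, and makes
it strict unless $\tau=\sigma$ almost surely.

\emph{Third inequality.} With $\sigma$ she either busts, where $u=0$, or stays at
some $x\in(a,1]$, ahead of all earlier players. With probability $q(x)^n=u(x)$, no
follower's deck has a partial sum in $[x,1]$. She then wins the whole point,
however they play. This proves \eqref{eq:claim}.

Taking $\rho=*$ gives (1). For (3), apply \eqref{eq:chain} with $a=\alpha_n$ and
$\tau=\sigma$; by Lemma~\ref{lem:deck}, $S_\sigma$ has density $e^a$ on $(a,1]$,
so $\E u(S_\sigma)=e^ac=e^{\alpha_n}q(\alpha_n)^n$.

For (2), take any strategy profile in which someone departs from standard play
with positive probability, and consider the last such player. Her followers almost
surely act as standard ones, so her payoff is the average of $\Pi(\tau,*)$ over
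the earlier play. Since $m<1$ almost surely, \eqref{eq:claim} shows that switching
to the standard strategy strictly raises her payoff, however her followers react.
The profile is therefore not a Nash equilibrium.
\end{proof}

\begin{remark}
One function serves for both ends of \eqref{eq:chain} because \textbf{standard
followers are already the worst possible opponents for a player who stays above
her threshold}. Below the threshold, a constant upper bound on her winning
probability is enough.
\end{remark}

\begin{remark}
The equilibrium payoffs of later players need not be guaranteed, since their
predecessors control the distribution of $m$. With three players, coalitions that
harm the second or the third player are given in \cite[Sections~5.1--5.2]{B}.
\end{remark}

\section{Away from Nash Equilibrium}\label{sec:away}

\subsection{Pure Strategy}

Let the $n\ge1$ followers of the first player use fixed thresholds
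$K=(k_1,\dots,k_n)\in[0,1]^n$, regardless of the scores they see. By
Lemma~\ref{lem:deck}, the probability that none scores more than $t$ is
\[
H_K(t):=\prod_{i=1}^nG(t,k_i),\qquad G(t,k):=1-\bigl(1-\max(t,k)\bigr)e^k.
\]
As in \cite[Section~3]{Z}, we now disregard the sharing rule at score zero: the
first player's reward is $H_K(t)$ for a total $t\le1$, and nothing for a bust.
Since $H_K$ is continuous, nondecreasing and positive on $(0,1]$, the function
\[
D_K(x):=\int_x^1H_K(t)\,dt-H_K(x)
\]
is continuous and strictly decreasing, with $D_K(0)\ge0>D_K(1)$. By
Lemma~\ref{lem:stop}, its unique zero $A(K)$ is a best-response threshold.

The following bound is \cite[Corollary~3.2]{Z}. We replace the analysis of
one-sided derivatives of $A(K)$ given there by a comparison of ratios.

\begin{prop}\label{prop:beta}
Exactly one $\beta_n\in[0,1]$ satisfies $A(\beta_n,\dots,\beta_n)=\beta_n$, and
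$A(K)\le\beta_n$ for every $K$.
\end{prop}

\begin{proof}
The continuous function $b\mapsto D_{(b,\dots,b)}(b)$ equals $1/(n+1)$ at $0$ and
$-1$ at $1$. Let $b\in(0,1)$ be any of its zeros, and put
\[
g_k(t):=e^{-k}G(t,k)=e^{-k}-1+\max(t,k).
\]
For $t\ge b$ we have $g_k(t)-g_k(b)\le t-b$. Also $g_k(b)\ge g_b(b)>0$, since
$e^{-k}$ decreases and $e^{-k}+k$ increases on $[0,1]$. Hence
\[
\frac{G(t,k)}{G(b,k)}\le1+\frac{t-b}{g_b(b)}=\frac{G(t,b)}{G(b,b)},
\qquad b\le t\le1.
\]
Multiplying over $k=k_1,\dots,k_n$ and integrating gives
$\int_b^1H_K(t)\,dt\le H_K(b)$, that is, $A(K)\le b$. Any other zero $b'$
satisfies $b'=A(b',\dots,b')\le b$, and so $b'=b$ by symmetry.
\end{proof}

\subsection{Mixed Strategy}

If $K$ is drawn from a distribution $\mu$, independently of the cards and unseen
by the first player, her reward becomes $\int H_K\,d\mu$. For the same reasons as
before, $D_\mu:=\int D_K\,d\mu$ is strictly decreasing and its unique zero
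$A(\mu)$ is a best-response threshold. Zhao's averaging argument now gives
\cite[Theorem~3.5 and Corollary~3.7]{Z}.

\begin{theorem}
If $A(K)\in[\alpha,\beta]\subset[0,1]$ for $\mu$-almost every $K$, then
$A(\mu)\in[\alpha,\beta]$. In particular, $A(\mu)\le\beta_n$ for every $\mu$.
\end{theorem}

\begin{proof}
Integrate $D_K(\alpha)\ge0\ge D_K(\beta)$ with respect to $\mu$. By
Proposition~\ref{prop:beta}, we may always take $[\alpha,\beta]=[0,\beta_n]$.
\end{proof}

\end{document}
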